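# Optimal feature shrinkage for mislabeled data and a Chernoff bound for zonotopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Zhou fit logistic regression to mislabeled data with heavy-tailed features by shrinking each feature vector and minimizing a noise-corrected likelihood. This objective can be unbounded below. We ask which norm one should shrink in, and how many samples then make the estimator exist whatever the features are. Without shrinkage, Cauchy features require exponentially many samples in the dimension $d$. For a norm fixed in advance, no sample size suffices. For a Euclidean norm computed from the features, $(1+o(1))\,d\log d/\mathrm{KL}(p\|q)$ samples suffice on every design in general position, where $p$ is the flip probability and the observed labels have means in $[q,1-q]$. No label-independent rescaling of the features improves this constant. In the absence of signal, the threshold is $d\log_2 d$ divided by the capacity of the channel that flips the labels. The main tool is a Chernoff inequality for zonotopes, which holds for arbitrary vectors and has the exact Kullback–Leibler exponent.

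## 1 Introduction

A wrong label does the most harm when it is attached to a large feature vector. Zhu and Zhou (2017) therefore replace each feature vector by
$$\tilde x_i=\min(\|x_i\|,\tau)\,x_i/\|x_i\| \tag{1}$$
and then minimize the noise-corrected likelihood of Natarajan et al. (2013). They choose the $\ell_4$-norm and obtain a nearly optimal rate under fourth moments. Unlike an ordinary negative log-likelihood, the corrected one can tend to $-\infty$ even when the two classes overlap. Several questions follow. Can shrinkage secure a minimizer with no assumption on the tails? Does the norm matter? How many samples does the best norm need?

For the ordinary logistic MLE, existence means that the classes are not separated (Albert and Anderson, 1984). Cover (1965) showed that, with no signal, the transition occurs at $n=2d$ for every design in general position. With signal, thresholds are known for Gaussian features (Candès and Sur, 2020; Koriyama and Bellec, 2025) and for elliptical features (Tang and Ye, 2020). Chardon et al. (2024) give finite-sample bounds for regular designs. Shrinkage plays no role in that theory, because rescaling a point does not affect separation. For corrected losses, Kiryo et al. (2017) observed that the empirical risk can become negative, and Song et al. (2020) developed fixed-dimensional and penalized theory. We know of no sharp distribution-free existence result for these losses.

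Our main finding is a counterpart of Cover's theorem in which shrinkage is essential. For any flip probability $p\in(0,1/2)$ and no signal, the worst-case sample size under the best shrinkage is
$$(1+o(1))\,\frac{d\log_2 d}{1+p\log_2p+(1-p)\log_2(1-p)}. \tag{2}$$
The denominator is the capacity of the binary symmetric channel. An optimal norm is the Mahalanobis norm of the shrunk sample itself.

The order $d\log d$ is familiar from random sparsification of subspaces of $\ell_1$ (Talagrand, 1990; Cohen and Peng, 2015). There the logarithm disappears if the weights may be chosen (Reis and Rothvoss, 2026). Here the randomness comes from the labels, and we show that the logarithm stays. Most of the work lies in the constant. It rests on an inequality with the same form as the matrix Chernoff bound (Ahlswede and Winter, 2002; Tropp, 2012), but for membership in a zonotope. The reverse Brascamp–Lieb inequality of Barthe (1998) suggests that orthogonal designs are extremal, but it does not apply to Bernoulli noise. We instead compare a random iteration with a deterministic one, in the spirit of the mean-field approximations of Chatterjee and Dembo (2016).

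Section 2 defines the estimators and characterizes their existence. Section 3 states the results, and Section 4 evaluates the constants. The proofs follow the references.

## 2 Problem setup

Let $x_1,\dots,x_n$ span $\mathbb R^d$. If they are random, we condition on them. Put $b(\eta)=\log(1+e^\eta)$. The true labels are independent Bernoulli variables with means $b'(x_i^\top\beta^*)$. Each is flipped independently with a known probability $p<1/2$, so the observed label $z_i$ has mean
$$\pi_i=p+(1-2p)\,b'(x_i^\top\beta^*)\in(p,1-p).$$
The corrected loss is
$$\ell^w(x,z;\beta)=b(x^\top\beta)-\frac{z-p}{1-2p}\,x^\top\beta .$$

A *rescaling* sets $\tilde x_i=r_ix_i$, where the factors $r_i>0$ may depend on all the features but not on the labels. This includes (1) for every norm and threshold. Define
$$\tilde\beta^w=\arg\min_\beta\sum_i\ell^w(\tilde x_i,z_i;\beta),\qquad 
\check\beta^w=\arg\min_\beta\sum_ir_i\,\ell^w(x_i,z_i;\beta).$$
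The first is the estimator of Zhu and Zhou. The second is its Mallows-type version, whose score at $\beta^*$ has mean zero however strong the shrinkage is.

**Lemma 1.** *The existence of either estimator is equivalent to each of the following conditions:*
$$\sum_iz_i\tilde x_i\in\mathcal Z_p:=\Big\{\sum_i\zeta_i\tilde x_i:\ p<\zeta_i<1-p\Big\}, \tag{3}$$
$$\sum_i(2z_i-1)\,\tilde x_i^\top v<(1-2p)\sum_i|\tilde x_i^\top v|\quad\text{for all }v\neq0. \tag{4}$$

This is the usual convex duality for exponential families, and $\mathcal Z_p$ is an open zonotope. Condition (4) says that the complexity measure $\mu$ of Munteanu et al. (2018) is below $(1-p)/p$.

## 3 Main results

### 3.1 Notation

Write $\mathrm{KL}(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. A design is in *general position* if any $d$ of its vectors are linearly independent. This holds almost surely for i.i.d. features with a density. The *leverage* of $\tilde x_i$ is $\tilde x_i^\top(\sum_k\tilde x_k\tilde x_k^\top)^{-1}\tilde x_i$. Define
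$$m(X)=\min_{V\subsetneq\mathbb R^d}\frac{\#\{i:x_i\notin V\}}{d-\dim V},$$
where $V$ ranges over linear subspaces. In general position, $m(X)=n/d$. We write $\|W\|_{L_s}=(\mathbb E|W|^s)^{1/s}$, and $|\nabla F|$ for the local Lipschitz constant of $F$. Constants never depend on $n$, $d$ or the design.

### 3.2 Shrinkage in a fixed norm

We first show that shrinkage is needed, and that its norm must adapt to the data.

**Proposition 1.** *Let $0<p<1/2$ and $n\ge d\ge2$.*

*(a) Suppose the entries $x_{ij}$ are i.i.d. Student $t_\nu$ and are not shrunk. For every $\beta^*$, the estimator exists with probability at most $\exp(-cd/\omega_n)$. Here $c=c(p,\nu)>0$, and $\omega_n$ equals $1$, $\log n$ or $n^{\nu-1}$ according as $\nu<1$, $\nu=1$ or $\nu>1$.*

*(b) For every norm on $\mathbb R^d$, there is a design in general position on which the estimator based on (1) fails to exist, for every $\tau$ and all labels.*

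Thus unshrunk Cauchy features need $n\ge e^{cd}$. Part (b) applies in particular to the $\ell_4$-norm.

### 3.3 Shrinkage in a self-normalized norm

**Lemma 2.** *For every $0<m<m(X)$ there is a positive definite matrix $A$ such that shrinkage in the norm $(x^\top Ax)^{1/2}$ at level $\tau=m^{-1/2}$ gives $\sum_i\tilde x_i\tilde x_i^\top=A^{-1}$. In particular, every leverage is at most $1/m$.*

This lemma is not new. It is the standardization used in bounded-influence regression (Krasker and Welsch, 1982), under the existence condition of Kent and Tyler (1991). See also Forster (2002) and Cohen et al. (2015). We include a short proof.

To state the main inequality, let $0\le p<q\le1/2$ and $0\le\rho<1$, and put
$$\Gamma(\lambda)=-p\lambda-\log(1-q+qe^{-\lambda}),\qquad 
\kappa^*=\sup_{\lambda>0}\{(1-\rho)\Gamma(\lambda)-\rho\lambda^2/8\}.$$
Since $\Gamma'(0)=q-p$, we have $\kappa^*>0$. When $\rho=0$, we have $\kappa^*=\mathrm{KL}(p\|q)$.

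**Theorem 1.** *For every $0<\kappa<\kappa^*$ there is $m_0=m_0(p,q,\rho,\kappa)$ with the following property. Let $\tilde x_1,\dots,\tilde x_n$ be any vectors spanning $\mathbb R^d$, and let the $z_i$ be independent Bernoulli variables with means $\pi_i\in(p,1-p)$. Suppose that*

1. *every leverage is at most $1/m$, where $m\ge m_0$;*
2. *the set $O=\{i:\pi_i\notin[q,1-q]\}$ satisfies $\sum_{i\in O}\tilde x_i\tilde x_i^\top\preceq\rho\sum_{i}\tilde x_i\tilde x_i^\top$.*

*Then*
$$\mathbb P\Big(\sum_iz_i\tilde x_i\notin\mathcal Z_p\Big)\le d\,e^{-\kappa m}.$$

**Remark 1.** Lemma 2 supplies Condition 1. Condition 2 holds with $\rho=0$ when $|x_i^\top\beta^*|\le B$ for all $i$ and
$$q=p+\frac{1-2p}{1+e^B}. \tag{5}$$
This restricts a single linear functional of the features. Taking $\rho>0$ allows unbounded log-odds, provided that no direction is carried only by points whose true labels are nearly deterministic. The theorem does not use the logistic form of $\pi_i$.

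**Remark 2.** Let $\rho=0$ and let $P$ be the hat matrix of the shrunk design. The obvious candidate in (3) is $\zeta=\pi+P(z-\pi)$. Hoeffding's inequality bounds its failure probability by $2n\exp\{-2(q-p)^2m\}$. This exponent is strictly smaller than $\mathrm{KL}(p\|q)$, and their ratio tends to zero with $q$. Our proof builds a nonlinear candidate.

The same construction controls the estimation error.

**Corollary 1.** *In the model of Section 2, suppose the conditions of Theorem 1 hold. There is $C=C(p,q,\rho,\kappa)$ such that for every $t\ge1$, with probability at least $1-de^{-\kappa m}-e^{-t}$, the estimator $\check\beta^w$ exists and*
$$\frac{\sum_ir_i\{b'(x_i^\top\check\beta^w)-b'(x_i^\top\beta^*)\}^2}{\sum_ir_i}\le\frac{Ct}{m}.$$

In general position we may take $m=n/d-1$. The weighted prediction error is then of order $d/n$.

### 3.4 Optimality and the threshold

The exponent of Theorem 1 at $\rho=0$ cannot be improved by another norm, or by any other rescaling.

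**Theorem 2.** *Let $0<p<q\le1/2$ and $\kappa>\mathrm{KL}(p\|q)$. There is $c=c(p,q,\kappa)>0$ with the following property. For all $n\ge d$, there are a design in general position and a vector $\beta^*$ with all $\pi_i=q$, such that every rescaling satisfies*
$$\mathbb P(\tilde\beta^w\text{ exists})\le\exp\big(-c\,d\,e^{-\kappa n/d}\big).$$

The two bounds together determine the threshold.

**Theorem 3.** *Fix $0<p<1/2$, $B\ge0$ and $0<\gamma<1$. Define $q$ by (5) and put*
$$n^*=\frac{d\log d}{\mathrm{KL}(p\|q)}.$$
*Consider designs in general position and vectors $\beta^*$ with $\max_i|x_i^\top\beta^*|\le B$. For all sufficiently large $d$:*

*(a) If $n\ge(1+\gamma)n^*$, shrink as in Lemma 2 with $m=n/d-1$. For every such design and $\beta^*$, the estimator exists with probability at least $1-d^{-\gamma/2}$.*

*(b) If $d\le n\le(1-\gamma)n^*$, then for some such design and $\beta^*$, the estimator exists with probability at most $\exp(-d^{\gamma/2})$ under every rescaling.*

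**Remark 3.** Taking $B=0$ gives (2). The shrinkage in (a) uses neither $p$ nor $B$. The hard design in (b) consists of normalized powers of one scalar covariate with widely spaced values. An i.i.d. sample has the required spacing with probability as close to one as desired, if the logarithm of the covariate is uniform on a long enough interval. Part (b) does not cover penalized estimators or weights that depend on the labels.

## 4 Numerical values of the threshold

Table 1 evaluates the constant of Theorem 3 and the one given by Remark 2. The first two rows use the flip probabilities in the experiments of Zhu and Zhou.

**Table 1.** Coefficient of $d\log d$ in the sample size.

| $p$ | $q$ | Theorem 3 | Remark 2 |
|---|---|---|---|
| 0.1 | 0.5 | 2.72 | 3.13 |
| 0.4 | 0.5 | 49.7 | 50.0 |
| 0.1 | 0.2 | 27.3 | 50.0 |
| 0.01 | 0.05 | 40.4 | 312.5 |

These are worst-case asymptotic constants, not simulation results. Our proof gives a very large $m_0$, and we do not claim that $\kappa^*$ is optimal when $\rho>0$.

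## References

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48.

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1.

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.* 299.

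Chen, H.-B., Chewi, S. and Niles-Weed, J. (2021). Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.* 281.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19.

Kiryo, R., Niu, G., du Plessis, M. C. and Sugiyama, M. (2017). Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*.

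Koriyama, T. and Bellec, P. C. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. arXiv:2501.03163.

Krasker, W. S. and Welsch, R. E. (1982). Efficient bounded-influence regression estimation. *J. Amer. Statist. Assoc.* 77.

Munteanu, A., Schwiegelshohn, C., Sohler, C. and Woodruff, D. P. (2018). On coresets for logistic regression. *NeurIPS*.

Natarajan, N., Dhillon, I. S., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.

Reis, V. and Rothvoss, T. (2026). Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

Song, H., Dai, R., Raskutti, G. and Barber, R. F. (2020). Convex and non-convex approaches for statistical inference with class-conditional noisy labels. *J. Mach. Learn. Res.* 21.

Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* 108.

Tang, W. and Ye, Y. (2020). The existence of maximum likelihood estimate in high-dimensional binary response generalized linear models. *Electron. J. Stat.* 14.

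Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Zhu, Z. and Zhou, W. (2017). Taming heavy-tailed features by shrinkage. arXiv:1710.09020.

## 5 Technical lemmas, propositions and proofs

**Lemma 3.** *Let $\xi$ have independent coordinates in $[-1,1]$, let $g$ be an independent standard Gaussian vector, and put $W=\xi+\sigma g$ with $\sigma>0$. There is $C_0=C_0(\sigma)$ such that, for all Lipschitz $F$ and all $s\ge2$,*
$$\|F(W)-\mathbb EF(W)\|_{L_s}\le C_0\sqrt s\,\big\|\,|\nabla F|(W)\big\|_{L_s}. \tag{6}$$

*Proof.* A law on $[-1,1]$ convolved with $N(0,\sigma^2)$ satisfies a logarithmic Sobolev inequality whose constant depends only on $\sigma$ (Chen et al., 2021). This inequality tensorizes, and it implies (6) by Aida and Stroock (1994). ∎

The next lemma is the core of the argument. Let $P$ be the orthogonal projection matrix onto a subspace $\mathcal L$, with all $P_{ii}\le1/m$. Let $U$ be a centered random vector in $\mathcal L$ that satisfies (6) in place of $W$. Let $h(a)=(h_i(a_i))_i$, where each $h_i$ is 1-Lipschitz and vanishes on $[-\delta,\delta]$. For $u\in\mathcal L$, start from $\eta^0=a^0(u)=0$ and define
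$$\eta^{k+1}=U+P\{h(\eta^k)-\mathbb Eh(\eta^k)\},\qquad a^{k+1}(u)=u+Ph(a^k(u)). \tag{7}$$
The lemma says that each linear functional of $\eta^k$ is essentially determined by boundedly many linear functionals of $U$.

**Lemma 4.** *Given $k\ge0$ and $\varepsilon,K>0$, there are $D$ and $m_1$, depending only on $(k,\varepsilon,K,C_0,\delta)$, such that the following holds for $m\ge m_1$. For every unit vector $v\in\mathcal L$ there is a deterministic subspace $V\subset\mathcal L$ with $\dim V\le D$ such that, with probability at least $1-De^{-Km}$,*
$$|\langle v,\eta^k-a^k(u)\rangle|\le\varepsilon\sqrt m$$
*for all $u\in\mathcal L$ with $\|u\|_2\le C_0\sqrt m$ and $U-u\perp V$.*

*Proof.* Below, $C$ depends only on $(k,K,C_0,\delta)$. By (7), $\eta^k$ is centered, lies in $\mathcal L$, and is a $k$-Lipschitz function of $U$. Also $a^k(u)\in\mathcal L$ and $\|a^k(u)\|_2\le kC_0\sqrt m$.

For a matrix $A$, apply (6) with $s=2$ to each coordinate of $A\eta^k$. This gives $\mathbb E\|A\eta^k\|_2^2\le C\|A\|_F^2$. Applying (6) to $\|A\eta^k\|_2$ then gives
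$$\big\|\,\|A\eta^k\|_2\big\|_{L_s}\le C\big(\|A\|_F+\sqrt s\,\|A\|_{\rm op}\big). \tag{8}$$
We take $s=Km$. A random variable exceeds $e$ times its $L_s$-norm with probability at most $e^{-Km}$.

We argue by induction on $k$, the case $k=0$ being trivial. Write $\eta=\eta^k$ and $a=a^k(u)$. We include $v$ in $V$, so that
$$\langle v,\eta^{k+1}-a^{k+1}(u)\rangle=\langle v,\,h(\eta)-\mathbb Eh(\eta)-h(a)\rangle. \tag{9}$$
Fix $\theta\in(0,1)$ and let $S=\{i:|v_i|>\theta/\sqrt m\}$, so that $|S|\le m/\theta^2$. Split $v=v'+v''$ into its parts on and off $S$.

*Bound for $v''$.* Since $|h_i(t)|\le t^2/\delta$,
$$|\langle v'',h(a)\rangle|\le\frac{\theta}{\sqrt m}\cdot\frac{\|a\|_2^2}{\delta}\le C\theta\sqrt m .$$
Let $F(U)=\langle v'',h(\eta)\rangle$. Coordinates with $|\eta_i|<\delta$ do not contribute to $F$ locally, so
$$|\nabla F|\le k\Big(\sum_i(v_i'')^2\,1_{\{|\eta_i|\ge\delta\}}\Big)^{1/2}\le\frac k\delta\,\|\mathrm{diag}(v'')P\eta\|_2 .$$
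The matrix $\mathrm{diag}(v'')P$ has Frobenius norm at most $m^{-1/2}$ and operator norm at most $\theta m^{-1/2}$. By (6) and (8), we have $|F-\mathbb EF|\le C(1+\theta\sqrt m)$ outside an event of probability $e^{-Km}$.

*Bound for $v'$.* Put $A=\mathrm{diag}(1_S)P$. Then $\|A\|_{\rm op}\le1$ and $\|A\|_F^2=\sum_{i\in S}P_{ii}\le\theta^{-2}$. The contribution of $v'$ to (9) is at most
$$\|A(\eta-a)\|_2+\mathbb E\|A\eta\|_2\le\|A(\eta-a)\|_2+C/\theta .$$
Use the singular value decomposition to write $A=A_1+A_2$, where $A_1$ keeps the singular values above $\theta$. We have $\|A_2a\|_2\le C\theta\sqrt m$. By (8), we also have $\|A_2\eta\|_2\le C(1/\theta+\theta\sqrt m)$ outside an event of probability $e^{-Km}$.

The matrix $A_1$ has rank at most $\theta^{-4}$, and its right singular vectors $v_j$ with positive singular value lie in $\mathcal L$. Apply the induction hypothesis with accuracy $\theta^3$ to each $v_j$. Let $V$ be spanned by $v$ and the resulting subspaces. On the intersection of the corresponding events,
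$$\|A_1(\eta-a)\|_2\le\theta^{-2}\max_j|\langle v_j,\eta-a\rangle|\le\theta\sqrt m .$$

Altogether, (9) is at most $C(\theta\sqrt m+1/\theta)$ in absolute value, with $C$ independent of $\theta$. Choose $\theta$ small and then $m_1$ large. Both $\dim V$ and the number of excluded events are bounded in terms of the stated parameters. ∎

**Proof of Lemma 1.** At a minimizer the gradient vanishes. This gives (3) with $\zeta_i=p+(1-2p)b'(\tilde x_i^\top\tilde\beta^w)$, or with $\zeta_i=p+(1-2p)b'(x_i^\top\check\beta^w)$. Next, (3) implies (4), because $|2\zeta_i-1|<1-2p$ and the features span $\mathbb R^d$. Finally, $b(\eta)\ge(\eta+|\eta|)/2$ yields
$$2\ell^w(x,z;\beta)\ge|x^\top\beta|-\frac{2z-1}{1-2p}\,x^\top\beta .$$
Under (4), both objectives therefore tend to infinity with $\|\beta\|_2$, and so have minimizers. ∎

**Proof of Proposition 1.** Say that row $i$ *dominates* column $j$ if
$$p\,|\tilde x_{ij}|>(1-p)\sum_{k\ne i}|\tilde x_{kj}|. \tag{10}$$
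In that case (4) fails for one of $v=\pm e_j$, whatever the labels are.

(a) Let $u_n$ be $n^{1/\nu}$, $n\log n$ or $n$ in the three cases, so that $nu_n^{-\nu}=1/\omega_n$. We have $\mathbb P(|x_{11}|>t)\asymp t^{-\nu}$ for $t\ge1$, and
$$\mathbb P\Big(\sum_k|x_{kj}|\ge t\Big)\le \frac nt\,\mathbb E\min(|x_{11}|,t).$$
The right side is at most $1/2$ at $t=Cu_n$, for a large $C=C(\nu)$. Hence a given row dominates column $j$ with probability at least $\frac12\mathbb P(|x_{11}|>Cu_n/p)\ge cu_n^{-\nu}$. These $n$ events are disjoint, and the $d$ columns are independent. The claim follows.

(b) Consider the tuples of nonzero vectors whose normalizations $x_i/\|x_i\|$ satisfy (10) with $i=j=1$. They form an open set containing $(e_1,e_2,\dots,e_2)$, so one of them is in general position. Take its normalization as the design. Then (1) multiplies all rows by the same factor, which preserves (10). ∎

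**Proof of Lemma 2.** Let $f(t)=t$ for $t\le1/m$ and $f(t)=\{1+\log(mt)\}/m$ otherwise. On positive definite matrices, define
$$\Phi(A)=\sum_if(x_i^\top Ax_i)-\log\det A.$$
Since $f'(t)=\min\{1,1/(mt)\}$, a minimizer satisfies the required identity. It suffices to show that $\Phi$ is unbounded above along any sequence that leaves every compact set.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues along such a sequence. Pass to a subsequence whose orthonormal eigenbases converge to $u_1,\dots,u_d$. For $x_i\ne0$, let $j(i)$ be the first index with $u_{j(i)}^\top x_i\ne0$. Then $f(x_i^\top Ax_i)\ge m^{-1}\log_+\lambda_{j(i)}-O(1)$. By the definition of $m(X)$, at least $j\,m(X)$ indices have $j(i)\le j$. Summation by parts gives
$$\Phi(A)\ge\Big(\frac{m(X)}m-1\Big)\sum_j\log_+\lambda_j+\sum_j\log_+\frac1{\lambda_j}-O(1)\longrightarrow\infty. \qquad ∎$$

**Proof of Theorem 1.** It suffices to prove the bound $Cdm^2e^{-\kappa m}$, since we may then apply it with a slightly larger $\kappa<\kappa^*$. All constants depend only on $(p,q,\rho,\kappa)$, and $m$ is assumed large. Put $\bar m=(1-\rho)m$ and $K=\kappa/(1-\rho)$, so that $K\bar m=\kappa m$. Because $\kappa<\kappa^*$, we can fix $\lambda>0$ such that
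$$\delta:=\frac{\Gamma(\lambda)-c_0}{4\lambda}>0,\qquad\text{where } c_0=K+\frac{\rho\lambda^2}{8(1-\rho)}.$$

*Step 1: reduction to a subspace.* Let $\tilde X$ have rows $\tilde x_i^\top$. After a linear change of variables, $\tilde X^\top\tilde X=I$. Let $R$ be the complement of $O$, and set
$$G=\tilde X_R^\top\tilde X_R\succeq(1-\rho)I,\qquad P=\tilde X_RG^{-1}\tilde X_R^\top,\qquad T=\tilde X_RG^{-1}\tilde X^\top.$$
Then $P$ projects $\mathbb R^R$ onto the range $\mathcal L$ of $\tilde X_R$, with $P_{ii}\le1/\bar m$ and $\operatorname{tr}P=d$. Moreover $\|T\|_{\rm op}^2\le1/(1-\rho)$, and
$$|a_i|\le\sqrt{P_{ii}}\,\|a\|_2\le\|a\|_2/\sqrt{\bar m}\qquad(a\in\mathcal L). \tag{11}$$
Let $\xi=z-\pi$. We seek $w\in\mathbb R^R$ with
$$Pw=T\xi\qquad\text{and}\qquad p<\pi_i+w_i<1-p\quad(i\in R). \tag{12}$$
The first identity gives $\tilde X_R^\top w=\tilde X^\top\xi$. After we set $w_i=0$ on $O$, the vector $\zeta=\pi+w$ therefore verifies (3).

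Let $\psi_i(t)=\log\mathbb Ee^{t\xi_i}$, so that $0\le\psi_i(t)\le t^2/8$. If $a=\tilde X_Rv$, then $T^\top a=\tilde Xv$. This vector equals $a$ on $R$, and its squared norm on $O$ is at most $\rho\|a\|_2^2/(1-\rho)$. Hence
$$\Lambda(a):=\log\mathbb Ee^{\langle a,T\xi\rangle}\le\sum_{i\in R}\psi_i(a_i)+\frac{\rho\|a\|_2^2}{8(1-\rho)}\qquad(a\in\mathcal L). \tag{13}$$

*Step 2: low-dimensional projections of the noise.* For $a\in\mathcal L$, define
$$N(a)=\inf_{t>0}t\{K\bar m+\Lambda(a/t)\}.$$
The expression being minimized is jointly convex and positively homogeneous in $(a,t)$, so $N$ is sublinear. By (13), $0\le N(a)\le C_1\sqrt{\bar m}\|a\|_2$. Let
$$\mathcal K=\{u\in\mathcal L:\ \langle u,a\rangle\le N(a)+\delta\sqrt{\bar m}\,\|a\|_2\text{ for all }a\in\mathcal L\}.$$
Every $u\in\mathcal K$ has $\|u\|_2\le(C_1+\delta)\sqrt{\bar m}$.

Let $g$ be an independent standard Gaussian vector in $\mathbb R^n$. Put $U=T(\xi+\sigma g)$ with $\sigma=\delta(1-\rho)/(4\sqrt{2\kappa})$. By Lemma 3, $U$ satisfies (6) with some constant $C_0\ge C_1+\delta$.

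Fix a subspace $V\subset\mathcal L$ of dimension at most $D$, with projection $\Pi_V$. We claim that, for $m$ large in terms of $D$ and with probability at least $1-C_De^{-\kappa m}$,
$$\sigma\|\Pi_VTg\|_2\le\tfrac\delta2\sqrt{\bar m}\qquad\text{and}\qquad U-u\perp V\ \text{ for some }u\in\mathcal K. \tag{14}$$
Gaussian concentration gives $\|\Pi_VTg\|_2\le(\sqrt D+\sqrt{2\kappa m})/\sqrt{1-\rho}$ outside an event of probability $e^{-\kappa m}$. This proves the first part.

For each fixed $a$, Chernoff's bound gives $\mathbb P\{\langle a,T\xi\rangle>N(a)\}\le e^{-\kappa m}$. Apply it on a $\theta$-net of the unit sphere of $V$, where $\theta=\min\{1/2,\delta/(6C_1)\}$. On the resulting event, $\|\Pi_VT\xi\|_2\le2C_1\sqrt{\bar m}$. Since $N$ is $C_1\sqrt{\bar m}$-Lipschitz, it follows that
$$\langle a,T\xi\rangle\le N(a)+\tfrac\delta2\sqrt{\bar m}\|a\|_2\qquad(a\in V).$$
Thus the functional $\langle U,\cdot\rangle$ is dominated on $V$ by the sublinear function $N+\delta\sqrt{\bar m}\|\cdot\|_2$. The Hahn–Banach theorem extends it from $V$ to an element $u\in\mathcal K$. This proves (14).

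*Step 3: the deterministic iteration stabilizes.* For $i\in R$, define the nonnegative convex function
$$\varphi_i(t)=\{\psi_i(\lambda t)+c_0t^2\}/\lambda+\delta t^2.$$
Since $\pi_i\ge q$, we have $\psi_i(-\lambda)\le\lambda(\pi_i-p)-\Gamma(\lambda)$. Hence $\varphi_i(-1)\le\pi_i-p-3\delta$. Symmetrically, $\varphi_i(1)\le1-p-\pi_i-3\delta$. The interval
$$J_i=[\,p-\pi_i+2\delta,\ 1-p-\pi_i-2\delta\,]\subset[-1,1]$$
therefore contains $[-\delta,\delta]$. Write $\chi_i(t)=\max_{y\in J_i}yt$. Convexity and $\varphi_i(0)=0$ give
$$\varphi_i(t)\le\min\{\chi_i(t)-\delta|t|,\ C_2t^2\}\qquad(|t|\le1). \tag{15}$$

Let $H_i(t)=\max_{y\in J_i}(yt-y^2/2)$. Its derivative is the projection onto $J_i$. So $h_i(t)=t-H_i'(t)$ is 1-Lipschitz and vanishes on $[-\delta,\delta]$. Choosing $y$ to be an endpoint of $J_i$, or $y=\delta t/Q$, shows that
$$H_i(t)\ge\chi_i(t)-\tfrac12,\qquad\text{and}\qquad H_i(t)\ge\frac{\delta t^2}{2Q}\ \text{ if }|t|\le Q,\ Q\ge1. \tag{16}$$

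Fix $u\in\mathcal K$ and consider $\Psi(a)=\sum_{i\in R}H_i(a_i)-\langle u,a\rangle$ on $\mathcal L$. We claim that
$$\inf_{\mathcal L}\Psi\ge-C_3\bar m. \tag{17}$$
Let $a\ne0$ and $M=\|a\|_\infty$. By (11), $\bar m\le\sum_i(a_i/M)^2$. Taking $t=M/\lambda$ in the definition of $N$ and using (13), we obtain
$$\langle u,a\rangle\le\sum_{i\in R}M\varphi_i(a_i/M).$$
Put $M_0=\max\{1,2C_2/\delta^2\}$, and suppose first that $M\ge M_0$. We compare terms using (15) and (16):

- If $|a_i|\ge1/\delta$, then $M\varphi_i(a_i/M)\le\chi_i(a_i)-1\le H_i(a_i)$.
- If $|a_i|<1/\delta$, then $M\varphi_i(a_i/M)\le\delta^2a_i^2/2\le H_i(a_i)$.

So $\Psi(a)\ge0$. If instead $M<M_0$, then (16) gives
$$\Psi(a)\ge\frac{\delta\|a\|_2^2}{2M_0}-\|u\|_2\|a\|_2\ge-\frac{M_0\|u\|_2^2}{2\delta}.$$
This proves (17).

The gradient of $\Psi$ on $\mathcal L$ is $a-Ph(a)-u$, and it is 1-Lipschitz because each $H_i'$ is. Thus the sequence $a^k=a^k(u)$ in (7) is gradient descent with unit step, and
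$$\Psi(a^{k+1})\le\Psi(a^k)-\tfrac12\|a^{k+1}-a^k\|_2^2.$$
The step lengths do not increase, because $a\mapsto u+Ph(a)$ is 1-Lipschitz. Since $\Psi(0)=0$, (17) yields $\|a^{k+1}-a^k\|_2^2\le2C_3\bar m/(k+1)$. By (11), we can fix a constant $k$ such that
$$\|a^{k+1}(u)-a^k(u)\|_\infty\le\delta/4\qquad\text{for all }u\in\mathcal K. \tag{18}$$

*Step 4: construction of $w$.* With this $k$ and the random iterates in (7), set
$$w=\eta^{k+1}-h(\eta^k)+\mathbb Eh(\eta^k)-\sigma Tg .$$
Then $Pw=U-\sigma Tg=T\xi$. In coordinates,
$$w_i=H_i'(\eta_i^k)+\Delta_i+\mathbb Eh_i(\eta_i^k),\qquad \Delta_i=\eta_i^{k+1}-\eta_i^k-\sigma(Tg)_i .$$
By (11), $\eta_i^j$ is a centered, $j\sqrt{P_{ii}}$-Lipschitz function of $U$. Also $(Tg)_i$ is Gaussian with variance at most $CP_{ii}$. Hence (6) gives
$$\|\eta_i^k\|_{L_s}+\|\Delta_i\|_{L_s}+\|w_i\|_{L_s}\le C\sqrt{sP_{ii}}\qquad(s\ge2). \tag{19}$$
In particular, $|\mathbb Eh_i(\eta_i^k)|\le\mathbb E|\eta_i^k|\le\delta/4$ for large $m$. Since $H_i'(\eta_i^k)\in J_i$, (12) holds as soon as $|\Delta_i|\le3\delta/2$ for all $i\in R$.

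Suppose $P_{ii}\ge m^{-2}$. There are at most $dm^2$ such indices. The unit vector $v=Pe_i/\sqrt{P_{ii}}$ satisfies $a_i=\sqrt{P_{ii}}\langle v,a\rangle$ for all $a\in\mathcal L$. Apply Lemma 4 to $v$ at steps $k$ and $k+1$, with $\bar m$ in place of $m$ and $\varepsilon=\delta/4$. Let $V$ be spanned by $v$ and the two resulting subspaces.

With probability at least $1-Ce^{-\kappa m}$, (14) and both conclusions of Lemma 4 hold. For the vector $u$ in (14), we then have $|\eta_i^j-a_i^j(u)|\le\delta/4$ for $j=k,k+1$. We also have $\sigma|(Tg)_i|\le\delta/2$. Together with (18), this gives $|\Delta_i|\le5\delta/4$.

Suppose instead that $0<P_{ii}<m^{-2}$. For large $m$, (19) gives
$$\mathbb P(|\Delta_i|>3\delta/2)\le Ce^{-c/P_{ii}}\le P_{ii}\,e^{-\kappa m}.$$
These probabilities sum to at most $de^{-\kappa m}$. If $P_{ii}=0$, then $\Delta_i=0$. A union bound shows that (12) fails with probability at most $Cdm^2e^{-\kappa m}$. ∎

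**Proof of Corollary 1.** Work on the event (12). Put $\mu_i^*=b'(x_i^\top\beta^*)$ and $\mu_i=\mu_i^*+w_i/(1-2p)\in(0,1)$. Then
$$\sum_ir_i\frac{z_i-p}{1-2p}\,x_i=\sum_ir_i\mu_ix_i.$$
So $\check\beta^w$ minimizes $\sum_ir_i\mathrm{KL}(\mu_i\|b'(x_i^\top\beta))$. Pinsker's inequality and comparison with $\beta^*$ give
$$2\sum_ir_i\{\mu_i-b'(x_i^\top\check\beta^w)\}^2\le\sum_ir_i\mathrm{KL}(\mu_i\|\mu_i^*)\le C\sum_ir_iw_i^2 .$$
The last step uses that $w_i=0$ on $O$, and that $\mu_i^*$ is bounded away from $0$ and $1$ on $R$. The error in the corollary is therefore at most $C\sum_ir_iw_i^2/\sum_ir_i$. By (19), this quantity has $L_t$-norm at most $Ct/m$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.** Choose $0<\varepsilon<p/3$ and $\kappa'$ with $\mathrm{KL}(p-2\varepsilon\|q)<\kappa'<\kappa$. By Cramér's theorem, there is $c_1>0$ such that
$$\mathbb P\{\mathrm{Bin}(s,q)\le(p-2\varepsilon)s\}\ge c_1e^{-\kappa's}\qquad\text{for all integers }s\ge1. \tag{20}$$
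Put $m=n/d$ and $\theta=\varepsilon/n$. Choose positive numbers $t_i$ with $t_{i+1}>t_i/\theta^2$, and let
$$x_i=\frac{(t_i,t_i^2,\dots,t_i^d)^\top}{t_i+t_i^2+\dots+t_i^d},\qquad\beta^*=-B(1,\dots,1)^\top,$$
where $B$ solves (5). The Vandermonde determinant shows that this design is in general position, and $\pi_i=q$ for all $i$.

Fix any rescaling and let $S_j=\{i:\tilde x_{ij}\ge\theta\max_k\tilde x_{kj}\}$. The entries of column $j$ outside $S_j$ sum to at most $\varepsilon\max_k\tilde x_{kj}$. If some $S_j$ is a singleton, then (10) holds and the estimator never exists. So assume that $|S_j|\ge2$ for all $j$.

If $j<j'$, $i\in S_j$ and $i'\in S_{j'}$, then
$$\theta^2\le\frac{\tilde x_{ij}\,\tilde x_{i'j'}}{\tilde x_{i'j}\,\tilde x_{ij'}}=(t_{i'}/t_i)^{j'-j},$$
which forces $i\le i'$. Thus $\max S_j\le\min S_{j+1}<\max S_{j+1}$. It follows that $\sum_j(|S_j|-1)\le n$, and that sets whose indices have the same parity are disjoint. At least $d/(m+1)$ of the sets have size at most $m+2$. We can therefore select at least $d/(2m+2)$ disjoint sets of that size.

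For each selected $j$, put
$$Z_j=\frac{\sum_{i\in S_j}\tilde x_{ij}z_i}{\sum_{i\in S_j}\tilde x_{ij}}.$$
If $Z_j<p-\varepsilon$, then $\sum_{i\le n}\tilde x_{ij}(z_i-p)<0$. This contradicts (3), because all entries are positive.

Condition on the event that the fraction of ones in $S_j$ is at most $p-2\varepsilon$. By exchangeability, the conditional mean of $Z_j$ is at most $p-2\varepsilon$. Markov's inequality then gives $Z_j<p-\varepsilon$ with conditional probability at least $\varepsilon$. The selected $Z_j$ are independent, so (20) yields
$$\mathbb P(\tilde\beta^w\text{ exists})\le\exp\Big\{-\frac{d}{2m+2}\,\varepsilon c_1e^{-\kappa'(m+2)}\Big\}\le\exp(-c\,d\,e^{-\kappa m}). \qquad ∎$$

**Proof of Theorem 3.** For (a), choose $\kappa<\mathrm{KL}(p\|q)$ with $(1+\gamma)\kappa>(1+\gamma/2)\,\mathrm{KL}(p\|q)$. Apply Lemmas 1 and 2 and Theorem 1 with $\rho=0$ and $m=n/d-1$. For (b), choose $\kappa>\mathrm{KL}(p\|q)$ with $(1-\gamma)\kappa<(1-\gamma/2)\,\mathrm{KL}(p\|q)$, and apply Theorem 2. In both cases the strict inequality absorbs the constants for large $d$. ∎
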